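# The Finite-sample Null Distribution of the Weighted H Test with Any Number of Harmonics

Claude

*Autonomous unpublished manuscript*

## Abstract

The significance of a pulsation found with the H test is usually computed from a formula of Kerr, which is exact in the limit of infinitely many photons at a fixed threshold and a fixed number of harmonics. We determine the null distribution for a finite sample. For arbitrary photon weights we obtain the first correction to Kerr's formula, with a relative remainder of second order, uniformly in the number of harmonics $m\le\infty$. For $n$ equal weights and $m\ge2$, the uncorrected formula has vanishing relative error up to the threshold $h$ if and only if $h=o(\min\{n^{1/2},(nm)^{1/3}\})$. With the standard penalty and $m=\infty$, the chance probability is asymptotic to $\exp(-\theta h+\gamma h^2/n)$, where $\theta\approx0.3984$ and $\gamma\approx0.4416$, up to a small multiple of $\sqrt n$. Far beyond that scale it follows a power law, whose index we find for every $n$.

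## 1 Overview

A pulsation search reports a small tail probability, so its calibration must be accurate in *relative* terms. Kerr [14, 15] derived the asymptotic null distribution of the H statistic by treating the harmonics as independent $\chi^2_2$ variables. In a real sample all harmonics are functions of the same phases. The limit does not say how much this dependence matters, and large values of $H$ tend to involve many harmonics at once.

In §2 we recall the asymptotic calibration, state our results, and compare them with earlier work. In §3 we bound the contribution of high harmonics. In §4 we approximate the joint density of the remaining ones, in dimensions up to a multiple of $\sqrt n$. We integrate this density in §5 to obtain the distribution of $H$. Finally, §6 treats the far tail, which is produced by tight clusters of photons.

## 2 The H Test

Let the phases $\phi_1,\dots,\phi_n$ be independent and uniform on $\mathbb R/\mathbb Z$. Let the weights $w_j\ge0$ be fixed and not all zero. (Random weights independent of the phases are covered by conditioning.) Define
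$$a_j=\frac{w_j}{(\sum_i w_i^2)^{1/2}},\qquad N=\frac1{\max_j a_j^2},\qquad \kappa_r=\sum_j a_j^r\le N^{1-r/2}\quad(r\ge2).$$
For equal weights, $N=n$ and $\kappa_3^2=\kappa_4=1/n$. The weighted statistics [15] are
$$Z_L^2=2\sum_{k=1}^L\Big|\sum_j a_je^{2\pi ik\phi_j}\Big|^2,\qquad H_m=\sup_{1\le L\le m}\big[Z_L^2-c(L-1)\big].$$
We allow $m=\infty$ and fix $c>2$, the range in which the limit law stays finite as $m\to\infty$. The standard choice is $c=4$ [8].

Below, $C$ and $\varepsilon$ are positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend at most on $c$.

### 2.1 Asymptotic Calibration

In the limit, $Z_L^2$ becomes $2(r_1+\dots+r_L)$, where the $r_k$ are independent exponential variables of mean 1. For $h>0$ put
$$t_L=h+c(L-1),\qquad \tau=\min\{L:2(r_1+\dots+r_L)>t_L\}.$$
The asymptotic survival function is $G_m(h)=\mathbb P(\tau\le m)$. Kerr's formula is equivalent to
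$$\mathbb P(\tau=j+1)=e^{-h/2}(e^{-c/2}/2)^jI_j(h),$$
where $I_j(h)$ is the volume of $\{x\in\mathbb R_+^j:x_1+\dots+x_i\le t_i\text{ for all }i\le j\}$.

This is a classical boundary-crossing problem [19, 21], and we record its solution. We have $I_0=1$, and $I_j(0)=0$ and $I_j'(h)=I_{j-1}(h+c)$ for $j\ge1$. Hence $I_j(h)=h(h+jc)^{j-1}/j!$, and
$$\mathbb P(\tau=L)=\frac h{t_L}\,p_L,\qquad p_L=e^{-t_L/2}\frac{(t_L/2)^{L-1}}{(L-1)!}.\tag{1}$$

Let $\theta\in(0,1/2)$ solve $1-2\theta=e^{-c\theta}$. Put $\beta=e^{c\theta}$ and $b=2\beta-c$, which is positive by convexity. If the $r_k$ are given mean $\beta$, then $\tau$ is finite and the overshoot is exponential with mean $2\beta$. The likelihood ratio at $\tau$ is $\exp(-\theta\sum_{k\le\tau}(2r_k-c))$. Averaging it gives
$$G_\infty(h)=e^{-\theta h}.\tag{2}$$

### 2.2 Calibration for a Finite Sample

The typical number of harmonics at the first crossing, and the small parameter of the problem, are
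$$\ell=\min\{m,\,1+h/b\},\qquad \Delta=\frac{(1+h)^3}{N\ell}.$$
The correction involves the polynomial $Q_L=\kappa_3^2A_L-\kappa_4B_L$, where
$$A_L=\sum_{\substack{k<l\\k+l\le L}}(r_k-1)(r_l-1)(r_{k+l}-1)+\frac14\sum_{2k\le L}(r_k^2-4r_k+2)(r_{2k}-1),$$
$$B_L=\frac14\sum_{k\le L}(r_k^2-4r_k+2).$$

**Theorem 1.** *There is $\delta>0$, depending only on $c$, such that for all weights, all $1\le m\le\infty$ and all $h>0$ with $\Delta\le\delta$,*
$$\mathbb P(H_m>h)=G_m(h)\Big(1+\mathbb E[Q_\tau\mid\tau\le m]+O(\Delta^2)\Big)\tag{3}$$
*and*
$$\mathbb P(H_m>h)=G_m(h)\exp\Big\{\kappa_3^2\,\frac{(h+(c-2)\ell)^3}{32\,\ell}+O\Big(\frac\Delta{\sqrt\ell}\Big)\Big\}.\tag{4}$$

The expectation in (3) refers only to the limiting model. For finite $m$ it is a ratio of polynomials in $h$. Formula (4) is the sharper of the two when $\ell$ is large and $\Delta$ does not tend to zero.

Taking $m=\infty$ in (4) and using (2), we find for $1+h\le\varepsilon\sqrt N$ that
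$$\mathbb P(H_\infty>h)=\exp\Big\{-\theta h+\gamma\kappa_3^2h^2+O\Big(\frac{(1+h)^{3/2}}N\Big)\Big\},\qquad\gamma=\frac{(\beta-1)^3}{4b^2}.\tag{5}$$
For $c=4$, $\theta\approx0.3984$ and $\gamma\approx0.4416$. The sample size that governs the correction is $\kappa_3^{-2}=(\sum w_j^2)^3/(\sum w_j^3)^2$.

**Corollary.** *Let the weights be equal, $2\le m_n\le\infty$ and $h_n>0$. Then*
$$\sup_{0<h\le h_n}\Big|\frac{\mathbb P(H_{m_n}>h)}{G_{m_n}(h)}-1\Big|\to0\quad\Longleftrightarrow\quad h_n=o\big(\min\{n^{1/2},(nm_n)^{1/3}\}\big).$$

Beyond the scale $\sqrt n$, the exponential law fails even at the logarithmic level.

**Theorem 2.** *Let the weights be equal.*

*(a) If $n\to\infty$ and $h/\sqrt n\to\infty$, then*
$$\log\mathbb P(H_\infty>h)=-(1+o(1))\sqrt{\frac{(c-2)n}2}\;\log\frac h{\sqrt n}.$$
*The upper bound holds for arbitrary weights, with $N$ in place of $n$.*

*(b) Fix $n>c/2$, and let $q$ be the least positive integer with $2q(q+1)>(c-2)n$. Then $h^q\,\mathbb P(H_\infty>h)$ stays between two positive constants, depending on $n$ and $c$, as $h\to\infty$.*

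For example, with 100 photons and $c=4$ the tail of $H_\infty$ has order $h^{-10}$.

### 2.3 Comparison with Previous Work

De Jager and Büsching [7] simulated the limiting model and found an approximately exponential law. Kerr [14, 15] solved that model, and noted the approximation $\exp(-0.398405\,h)$ for large $m$. Bruel [6] fitted finite-sample Monte Carlo results for $m=20$ and $c=4$.

For $m=1$ and equal weights, the correction in (3) is $(2x-x^2)/4n$ with $x=h/2$. This is the correction to the Rayleigh test of Greenwood and Durand [12]. For equal weights and fixed $m$ and $h$, an expansion of this form also follows from classical Edgeworth theory [4]. Fang, Liu and Shao [10] proved relative error bounds for quadratic forms of i.i.d. sums in fixed dimension, in the range $h=o(n^{1/3})$.

The point of Theorem 1 is its uniformity in $m$, $h$ and the weights. Together with the Corollary, it shows that adding harmonics *widens* the range of validity, from $n^{1/3}$ to $n^{1/2}$. We know of no earlier proved relative error bound for $H_m$ that is uniform in $m$, and of no earlier determination of the finite-sample tail of $H_\infty$.

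Several of our tools are borrowed. Section 4 uses a saddlepoint-type inversion, for which high-dimensional theories were developed by Tang and Reid [22] and Katsevich [13]. We control its exponent by second-order concentration, following Bobkov, Chistyakov and Götze [5]. The integration by parts in §4.5 is a torus version of the method of Nourdin and Peccati [18]. Lemma 1(a) is of the same type as the U-statistic inequalities of Giné, Latała and Zinn [11]. We prove it directly because we also need the sharp constant in Lemma 1(b).

## 3 The Contribution of High Harmonics

Write
$$U_L=\frac{Z_L^2}{2L}-1=\sum_{i\ne j}a_ia_j\,d_L(\phi_i-\phi_j),\qquad d_L(x)=\frac1{2L}\sum_{0<|k|\le L}e^{2\pi ikx}.$$

**Lemma 1.** *Fix $u>0$, and let constants depend on $u$.*

*(a) $\mathbb P(U_L>u)\le C\exp(-\varepsilon\min\{L,\sqrt N\})$.*

*(b) If $N\to\infty$ and $L/\sqrt N\to\infty$, then $\mathbb P(U_L>u)\le(L/\sqrt N)^{-(1-o(1))\sqrt{uN}}$.*

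*(c) If $N\ge C$ and $L_0\le\sqrt N$, then $\mathbb P(U_L>u\text{ for some }L\ge L_0)\le Ce^{-\varepsilon L_0}$.*

*Proof.* Let $p$ be even. Expand $\mathbb EU_L^p$ as a sum over loopless multigraphs on the photons with $p$ labelled, directed edges. Each edge carries a frequency $0<|k|\le L$. A term survives only if the frequencies balance at every vertex, so no vertex has degree one.

Consider a component with $\nu$ vertices and $j$ edges, so that $2\le\nu\le j$. The frequencies off a spanning tree determine the others, which leaves at most $(2L)^{j-\nu+1}$ choices. The $2j$ edge ends can be grouped into vertices in at most $\nu^{2j}/\nu!$ ways. Summing the weights over the photon labels gives at most $\prod\kappa_{\deg}\le N^{\nu-j}$.

Drop the requirement that different components use different photons. The exponential formula and Markov's inequality then give, for every $x>0$,
$$\mathbb P(U_L>u)\le\frac{p!\,e^{\Sigma}}{(xu)^p},\qquad\Sigma=\sum_{2\le\nu\le j\le p}2L\Big(\frac{eN}{2L\nu}\Big)^\nu\Big(\frac{ex\nu^2}{Nj}\Big)^j.\tag{6}$$

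(a) Let $p$ be the largest even integer at most $\eta\min\{L,\sqrt N\}$, and let $x=p/u$. We may assume $p\ge2$. The general term of $\Sigma$ is at most $2L(e^2x/2L)^\nu(e\,xp/N)^{j-\nu}$. For small $\eta$ this gives $\Sigma\le Cx^2/L\le p/4$. Since $p!/p^p\le Ce^{-p/2}$, (a) follows.

(b) Fix a small $\eta>0$ and put
$$\nu_0=\sqrt{uN},\qquad\Lambda=\log\frac{2L\nu_0}{eN},\qquad p_0=\frac{\nu_0\Lambda}2,\qquad x=\frac{e^{1-\eta}p_0}u.$$
Let $p$ be the largest even integer at most $p_0$. Then $p!/(xu)^p=e^{-(2-\eta+o(1))p_0}$ and $\Lambda=\log(L/\sqrt N)+O(1)$. It therefore suffices to show that $\Sigma=o(p_0)$.

Set $\iota=j/p_0\le1$ and $t=\nu\Lambda/2j$, so that $\nu/\nu_0=t\iota$. The general term equals
$$2L\exp\Big\{j\Big[2(1-t+\log t)+\Big(1-\frac\nu j\Big)\log\iota-\eta-\frac{2t\log t}\Lambda\Big]\Big\}.$$
The first two summands in the bracket are nonpositive. The last two total at most $-\eta/2$ once $\Lambda$ is large. The terms with $\iota\ge e^{-5}$ therefore sum to at most $2Lp_0^2\exp(-\eta e^{-5}p_0/2)$. This tends to zero, because $\log L=o(p_0)$.

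For $\iota<e^{-5}$ we use $2L=(e/u)\nu_0e^\Lambda\le C\nu_0e^{tj}$. The term is then at most
$$C\nu_0\exp\{j[2-t+2\log t+(1-\nu/j)\log\iota]\}.$$
If $\nu\le j/2$, this bracket is at most $2\log2-5/2<-1$. If $\nu>j/2$, then $t>\Lambda/4$, and it is again below $-1$ for large $\Lambda$. These terms sum to $O(\nu_0)=o(p_0)$.

(c) Sum (a) over $L_0\le L<K\sqrt N$ and (b) over $L\ge K\sqrt N$, with $K$ a large constant. ∎

## 4 The Joint Probability Density Function of the Trigonometric Moments

All constants in this section are absolute. Define
$$x(\phi)=\sqrt2\,(\cos2\pi k\phi,\ \sin2\pi k\phi)_{k\le L}\in\mathbb R^{2L},\qquad Y=\sum_ja_jx(\phi_j),$$
so that $|Y|^2=Z_L^2$. For $y\in\mathbb R^{2L}$, let $y^{(k)}$ be its $k$th pair of coordinates and put $r_k=|y^{(k)}|^2/2$. Under the standard Gaussian law these are the variables of §2.1.

Let $\langle\cdot\rangle$ denote the uniform average over the sphere $|y|^2=s$, and set
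$$\sigma=s+L,\qquad D=\frac{\sigma^3}{NL},\qquad v(s,L)=\kappa_3^2\,\frac{(s-2L)^3}{32L}.$$
Since $\langle r_k^3\rangle\le C(\sigma/L)^3$, we have $\langle|Q_L|\rangle+|v|\le CD$.

**Proposition.** *There is $\delta_1>0$ with the following property. If $L\sigma\le\delta_1N$, then $Y$ has a continuous density. Its ratio $\rho$ to the standard Gaussian density satisfies*
$$\rho(y)\le Ce^{CL\sqrt D}\qquad(|y|^2=s).\tag{7}$$
*If moreover $D\le\delta_1$, then for every set $E$ defined by the $r_k$ alone,*
$$\langle\rho1_E\rangle=\langle(1+Q_L)1_E\rangle+O(D^2),\tag{8}$$
$$\langle\rho1_E\rangle=e^{v(s,L)}\langle1_E\rangle+O(D/\sqrt L).\tag{9}$$

Note that $1/N\le L\sigma/N\le D$. The proof occupies the rest of the section.

### 4.1 Decay of the Characteristic Function

Integrals without limits are over $\mathbb R/\mathbb Z$. We use two Remez inequalities ([9, 17]; see [23] for both statements and their sharp form). Suppose a trigonometric polynomial $P$ of degree at most $L$ satisfies $|P|\le1$ outside a set of measure $\mu<1$. Then
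$$\|P\|_\infty\le e^{8\pi L\mu}\quad\text{if }\mu\le\tfrac14,\qquad\|P\|_\infty\le\Big(\frac C{1-\mu}\Big)^{2L}\quad\text{always}.\tag{10}$$

**Lemma 2.** *Let $f,g$ be real trigonometric polynomials of degree at most $L$, with $\|f\|_\infty\le1$ and $\int g=0$. Then*
$$\lambda:=\frac{|\int e^{f+ig}|}{\int e^f}\le\exp\big(-\varepsilon\min\{\|g\|_2^2,1/L\}\big)\Big(1+\frac{\|g'\|_2^2}L\Big)^{-\varepsilon/L}.$$

*Proof.* It suffices to bound $\lambda$ by each factor separately and take the geometric mean. Let $\omega$ be an argument of $\int e^{f+ig}$, and let $J=\int(1-\cos(g-\omega))$. Then $1-\lambda\ge e^{-2}J$.

Let a dot denote $(2\pi L)^{-1}d/d\phi$, and put $M=\max\{1,\|\dot g\|_\infty\}$. For smooth $\zeta$, integration by parts gives
$$\int\dot g\,\zeta(\dot g)\cos(g-\omega)=-\int\zeta'(\dot g)\,\ddot g\,\sin(g-\omega).$$
Since $\|\ddot g\|_2\le\|\dot g\|_2$, it follows that
$$\int\dot g\,\zeta(\dot g)\le\|\dot g\,\zeta(\dot g)\|_\infty J+\|\zeta'\|_\infty\|\dot g\|_2\sqrt{2J}.$$
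The choice $\zeta(t)=t$ gives $\|\dot g\|_2^2\le4M^2J$. The choice $\zeta(t)=t/(M+t^2)$ then gives $\int\dot g^2/(M+\dot g^2)\le4J$. So $|\dot g|\le\sqrt M$ outside a set of measure $8J$, and the first inequality in (10) yields
$$J\ge\varepsilon\min\{1,(\log M)/L\}.\tag{11}$$

*The first factor.* If the oscillation of $g$ is at most $\pi$, then
$$2J\ge1-\Big|\int e^{ig}\Big|^2=\iint\big[1-\cos(g(\phi)-g(\phi'))\big]\ge\varepsilon\|g\|_2^2.$$
Otherwise $g$ traverses an interval of length $\pi$, so
$$2\pi LMJ\ge\int|g'|\,(1-\cos(g-\omega))\ge\pi-2.$$
Together with (11), this gives $J\ge\varepsilon/L$.

*The second factor.* The bound on $\|\dot g\|_2$ gives $\log(1+\|g'\|_2^2/L)\le2\log M+CLJ$. So we need only show that $\lambda\le M^{-\varepsilon/L}$. For $\log M\le KL$, with any constant $K$, this follows from (11).

Suppose $\log M>KL$. By the second inequality in (10), the set $\{|\dot g|\le\sqrt M\}$ has measure at most $CM^{-1/(4L)}$. Its complement splits into $O(L)$ intervals on which $f$ and $g'$ are monotone. Integration by parts bounds the integral of $e^{f+ig}$ over each of them by $C/(L\sqrt M)$. Hence $\lambda\le CM^{-1/(4L)}\le M^{-1/(8L)}$ if $K$ is large. ∎

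### 4.2 Reduction to a Gaussian Average

For $z\in\mathbb C^{2L}$, using the bilinear dot product, write
$$T_z(\phi)=z\cdot x(\phi)=\sum_{0<|k|\le L}z_ke^{2\pi ik\phi}.$$
This defines the coefficients $z_{\pm k}$. We have $\int T_z^2=z\cdot z$, $\|T_z\|_2=|z|$ and $\|T_z\|_\infty\le\sqrt{2L}\,|z|$. Let $\mathcal M(z)=\mathbb Ee^{z\cdot Y}$.

When $\sqrt{2L/N}\,|z|\le1/4$, we may define
$$R(z)=\log\mathcal M(z)-\frac{z\cdot z}2=\sum_j\Big[\log\int e^{a_jT_z}-\frac{a_j^2}2\int T_z^2\Big].$$
Let $R_r$ be its homogeneous part of degree $r$. Thus
$$R_3=\frac{\kappa_3}6\int T_z^3,\qquad R_4=\frac{\kappa_4}{24}\Big[\int T_z^4-3\Big(\int T_z^2\Big)^2\Big].$$
The $r$th derivative of $t\mapsto\log\int e^{ta_jT_z}$ is a polynomial in tilted moments. By Hölder's inequality it is $O(a_j^r\int|T_z|^r)$ on $[0,1]$. Therefore
$$\Big|R-\sum_{3\le i<r}R_i\Big|\le CN^{1-r/2}\int|T_z|^r\qquad(3\le r\le6).\tag{12}$$
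With $f=a_jT_z$, the tilted density is $e^f/\int e^f=1+f+O(|f|^2+\int|f|^2)$. Differentiating $R$ once and twice therefore gives
$$|\nabla R|\le CN^{-1/2}\|T_z\|_4^2,\qquad\|\nabla^2R\|_{\rm op}\le C\sqrt{L/N}\,|z|.\tag{13}$$
The same two bounds hold for $R_3$.

Now let $|y|^2=s$, and put $|\xi|_*^2=\sum_k(k/L)^2|\xi^{(k)}|^2$ for real $\xi$. Apply Lemma 2 with $f=a_jT_y$ and $g=a_jT_\xi$. The two exponents are concave in $a_j^2\in[0,1/N]$ and vanish at zero. Multiplying over $j$ thus gives
$$\frac{|\mathcal M(y+i\xi)|}{\mathcal M(y)}\le e^{-\varepsilon\min\{|\xi|^2,\,N/L\}}\Big(1+\frac LN|\xi|_*^2\Big)^{-\varepsilon N/L}.\tag{14}$$
For small $\delta_1$ we have $\varepsilon N/L\ge2L$. The integral of the last factor over $\mathbb R^{2L}$ is then
$$\Big(\frac{L^L}{L!}\Big)^2\Big(\frac{\pi N}L\Big)^L\frac{\Gamma(\varepsilon N/L-L)}{\Gamma(\varepsilon N/L)}\le e^{CL}.$$
So the law of $Y$ tilted by $e^{y\cdot Y}$ has an integrable characteristic function. Hence $Y$ has a continuous density, and Fourier inversion at $y$ gives
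$$\rho(y)=(2\pi)^{-L}\int_{\mathbb R^{2L}}\mathcal M(y+i\xi)\,e^{-s/2-i\xi\cdot y}\,d\xi.$$

Let $\mathcal B=\{|\xi|^2\le K_1(\sigma+\log N)\}$. We choose $K_1$ large and then $\delta_1$ small. Since $L(\sigma+\log N)\le2\sqrt{\delta_1}\,N$, the function $R(y+i\xi)$ is defined on $\mathcal B$. By (12), $\mathcal M(y)e^{-s/2}\le e^{Cs}$. By (14), the integral outside $\mathcal B$ is therefore at most $e^{C\sigma-\varepsilon K_1(\sigma+\log N)}\le N^{-3}$. With $\xi$ standard Gaussian, we obtain
$$\rho(y)=\mathbb E_\xi\big[e^{R(y+i\xi)}1_{\mathcal B}\big]+O(N^{-3}),\qquad\mathbb P(\xi\notin\mathcal B)\le N^{-6}.\tag{15}$$
On $\mathcal B$, (12) gives $|R|\le C\sqrt{L/N}\,(\sigma+\log N)^{3/2}\le CL\sqrt D+C$. This proves (7).

### 4.3 The Size of the Exponent

Assume from now on that $D\le\delta_1$. Let $y$ be uniform on the sphere, let $\xi$ be an independent Gaussian conditioned on $\mathcal B$, and put $z=y+i\xi$. In the rest of this section, $\mathbb E'$ and $\|\cdot\|_p$ refer to this law. For each fixed $p$,
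$$\|T_z(\phi)\|_p\le C_p\sqrt\sigma,\qquad\|z_k\|_p\le C_p\sqrt{\sigma/L}.$$
Hence (12) gives
$$\|R-R_3\|_p\le C_pD,\qquad\|R-R_3-R_4\|_p\le\frac{C_pD^{3/2}}{\sqrt L},\qquad\|R-R_3-R_4-R_5\|_p\le C_pD^2.\tag{16}$$

The sphere satisfies a logarithmic Sobolev inequality with constant $s/(2L-1)$ [16, 20]. A standard Gaussian conditioned on a convex set satisfies one with constant 1 [2, 3]. Tensorization and the moment inequality of Aida and Stroock [1] give, for Lipschitz $F$,
$$\|F-\mathbb E'F\|_p\le C\sqrt{p\sigma/L}\;\big\||\nabla F|\big\|_p\qquad(p\ge2).\tag{17}$$
Since $R_3$ is odd, (13) and (17) give $\|R_3\|_p\le C_p\sqrt D$.

Next let $F$ be $R$ or $R_3$. Apply (17) to $F$ and then to $|\nabla F|$, using both bounds in (13):
$$\|F-\mathbb E'F\|_p\le Cp\Big(\frac{\sigma^2(\sigma+\log N)}{NL}\Big)^{1/2}\le Cp\Big(D+\frac{\log^3N}N\Big)^{1/2}.$$
The coefficient of $p$ is small when $\delta_1$ is small, and $|\mathbb E'F|\le CD$. Summing the exponential series, we get
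$$\mathbb E'e^{8|R|}+\mathbb E'e^{8|R_3|}\le C.\tag{18}$$
In particular, (15) gives $\langle\rho1_E\rangle=\mathbb E'[e^R1_E]+O(N^{-3})$.

### 4.4 Evaluation of the First Correction

Rotate $y^{(k)}$ and $\xi^{(k)}$ through a common angle, separately for each $k$. This action of the $L$-torus preserves both $E$ and the law of $z$. It multiplies $z_{\pm k}$ by $e^{\pm i\omega_k}$ and fixes $q_k=z_kz_{-k}$. We denote the average over the torus by a bar.

The map $z\mapsto-z$ belongs to the torus. We may therefore replace $e^R$ by $e^{R_e}\cosh R_o$, where $R_e$ and $R_o$ are the even and odd parts of $R$. Now
$$|e^{R_e}\cosh R_o-1-R_e-R_o^2/2|\le C(|R_e|^2+|R_o|^4)\,e^{|R(z)|+|R(-z)|}.$$
So (16), (18) and Hölder's inequality give
$$\mathbb E'[e^R1_E]=\mathbb E'[(1+R_4+R_3^2/2)1_E]+O(D^2).\tag{19}$$

With all indices between 1 and $L$,
$$R_3=\kappa_3\sum_{k<l}(z_kz_lz_{-k-l}+z_{-k}z_{-l}z_{k+l})+\frac{\kappa_3}2\sum_k(z_k^2z_{-2k}+z_{-k}^2z_{2k}).\tag{20}$$
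Also, the torus average of $\int T_z^4$ is $12(\sum q_k)^2-6\sum q_k^2$. Hence
$$W:=\frac12\overline{R_3^2}=\kappa_3^2\Big[\sum_{k<l}q_kq_lq_{k+l}+\frac14\sum_kq_k^2q_{2k}\Big],\qquad\overline{R_4}=-\frac{\kappa_4}4\sum_kq_k^2.\tag{21}$$

Insert these averages in (19) and remove the conditioning on $\mathcal B$. By Cauchy–Schwarz this costs $O(N^{-3})$. Given $y$, the variables
$$q_k=r_k-\tfrac12|\xi^{(k)}|^2+i\,y^{(k)}\cdot\xi^{(k)}$$
are then independent, with $\mathbb E_\xi q_k=r_k-1$ and $\mathbb E_\xi q_k^2=r_k^2-4r_k+2$. Thus $\mathbb E_\xi[W+\overline{R_4}]=Q_L$, which proves (8).

### 4.5 Evaluation of the Exponential Factor

We first discard the quartic term. By (21), $\mathbb E'R_4=O(D/L)$. Since $|\nabla R_4|\le CN^{-1}(\int|T_z|^6)^{1/2}$, (17) gives $\|R_4\|_2\le CD/\sqrt L$. By (16) and (18), we may therefore replace $e^R$ by $e^{R_3}$ at a cost $O(D/\sqrt L)$.

Let $\partial_k$ be the derivative with respect to the angle $\omega_k$. The operator $-\sum_k\partial_k^2$ multiplies the two kinds of monomial in (20) by 3 and by 5. Dividing them by these numbers gives a polynomial $F$ with $-\sum_k\partial_k^2F=R_3$. Put
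$$S=\sum_k\partial_kF\,\partial_kR_3,\qquad\Psi(t)=\mathbb E'[e^{tR_3}1_E].$$
Integration by parts on the torus gives
$$\overline S=2W,\qquad\Psi'(t)=t\,\mathbb E'[Se^{tR_3}1_E].$$
We show in three steps that $\|S-2v\|_2\le CD/\sqrt L$.

1. The polynomial $S$ has $O(L^3)$ terms, with coefficients $O(1/N)$. Each term is indexed by two triples of nonzero frequencies, each with sum zero. Opposite frequencies cannot occur within a triple. If two pairs cancel between the triples, so does the third, and the term is invariant under the torus. Otherwise its character determines the four or six uncancelled frequencies, and hence both triples, up to $O(1)$ choices. Parseval's identity on the torus gives
$$\|S-2W\|_2^2\le CN^{-2}L^3(\sigma/L)^6=CD^2/L.$$

2. Each partial derivative of $W$ is a sum of $O(L)$ monomials of degree five. So (17) gives
$$\|W-\mathbb E'W\|_2\le CN^{-1}L^{3/2}(\sigma/L)^3=CD/\sqrt L.$$

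3. On the sphere, $(2r_k/s)_{k\le L}$ is uniform on the simplex. A product of $j$ distinct $r_k$ thus has mean $(s/2)^j/[L(L+1)\cdots(L+j-1)]$. Each term of the first sum in $A_L$ therefore has mean $(s/2L-1)^3+O(\sigma^3/L^4)$. There are $L^2/4+O(L)$ such terms, while the second sum has $O(L)$ terms. Hence $\mathbb E'W=v+O(D/L)$.

By (18), $\Psi'(t)=2vt\Psi(t)+O(D/\sqrt L)$ on $[0,1]$. Since $v$ is bounded, $\Psi(1)=e^v\Psi(0)+O(D/\sqrt L)$. This proves (9) and completes the proof of the Proposition. ∎

## 5 The Survival Function of $H_m$

We now sum the Proposition over the harmonic at which the threshold is first crossed.

### 5.1 Locating the First Crossing

Let $f_L$ be the $\chi^2_{2L}$ density. For $L\le m$ and $s>t_L$, define
$$\chi_L=\frac{(L-\ell)^2}{L+\ell},\qquad X=\chi_L+s-t_L.$$

**Lemma 3.** *For some $\varepsilon_0>0$ depending only on $c$,*
$$\sum_{L\le m}\int_{t_L}^\infty e^{\varepsilon_0X}f_L(s)\,ds\le C\,G_m(h).$$

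*Proof.* For $s>t_L$ we have $(\log f_L)'(s)\le-(1/2-1/c)$, and $f_L(t_L)=p_L/2$. It is thus enough to bound the sum of $\tilde p_L=p_Le^{\varepsilon_0\chi_L}$. From (1),
$$\log\frac{p_{L+1}}{p_L}=\psi\Big(\beta+\frac{h-bL}{2L}\Big)+O\Big(\frac1{h+L}\Big),\qquad\psi(x)=\log x+\frac c{2x}-\frac c2.$$
The function $\psi$ increases on $[c/2,\infty)$, with $\psi(\beta)=0$ and $\psi'(\beta)>0$. Consequently a unit step from $L$ away from $\ell$, within $[1,m]$, adds at most
$$\frac{C-\varepsilon|L-\ell|}{L+\ell}$$
to $\log p_L$. Such a step changes $\chi_L$ by $O((1+|L-\ell|)/(L+\ell))$. So $\log\tilde p_L$ obeys a bound of the same form if $\varepsilon_0$ is small.

Let $I=\{L\le m:|L-\ell|\le K\sqrt\ell\}$, with $K$ a large constant. An outward step multiplies $\tilde p_L$ by at most $e^{C/\ell}$ if it starts in $I$, and by at most $e^{-\varepsilon/\sqrt\ell}$ otherwise.

Suppose there are terms beyond $I$ on a given side of $\ell$. Their sum is at most $C\sqrt\ell$ times the first of them. That first term is at most $C$ times each term of $I$ on the same side, and there are at least $\sqrt\ell$ of these. Hence $\sum_{L\le m}\tilde p_L\le C\sum_{L\in I}p_L$.

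If $h\ge1$, then $h/t_L\ge\varepsilon$ on $I$, and (1) finishes the proof. If $h<1$, the last sum is bounded and $G_m(h)\ge e^{-1/2}$. ∎

The definition of $X$ gives
$$\frac L\ell+\frac\ell L+\frac{|L-\ell|}{\sqrt\ell}+\frac\sigma{1+h}\le C(1+X).$$
Let $v_*=v(h+c\ell,\ell)$, the main term of the exponent in (4). It satisfies $0\le v_*\le C\Delta$. We have $s-2L=h+(c-2)\ell+O((1+X)\sqrt\ell)$ and $\ell\le C(1+h)$. Therefore
$$D\le C(1+X)^4\Delta,\qquad\frac D{\sqrt L}+|v(s,L)-v_*|\le C(1+X)^C\frac\Delta{\sqrt\ell}.\tag{22}$$

### 5.2 Summing over Harmonics: Proof of Theorem 1

Both $\Delta^2$ and $\Delta/\sqrt\ell$ are at least $\varepsilon N^{-2}$, so errors of size $O(N^{-2}G_m(h))$ are admissible. Put $L_0=\lceil K(1+h+\log N)\rceil$. We choose $K$ large and then $\delta$ small. Since $(1+h)^2/N\le C\delta$, the number $N$ is large and $L_0\le\sqrt N$.

**Truncation.** Let $\tau'$ be the first $L$ with $Z_L^2>t_L$, so that $\{H_m>h\}=\{\tau'\le m\}$. For $m=\infty$ this means that $\tau'$ is finite. Suppose that $\tau'$ is finite and that $\tau'\ge L_0$ or $Z_{\tau'}^2>cL_0$. Since $Z_L^2$ increases with $L$, we then have $U_L>(c-2)/4$ for some $L\ge L_0$. By Lemma 1(c), this has probability at most
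$$Ce^{-\varepsilon L_0}\le CN^{-2}e^{-h/2}\le CN^{-2}G_m(h).$$
Let $\mathcal R$ be the set of pairs $(L,s)$ with $L\le m$, $L<L_0$ and $t_L<s\le cL_0$.

If $h\le\log N$, every pair in $\mathcal R$ has $\sigma\le C\log N$, and hence $D\le\delta_1$. If $h>\log N$, every pair has $\sigma\le Ch$ and $L\le C\ell$, and hence $L\sigma/N\le C\Delta\le\delta_1$. So the Proposition applies throughout $\mathcal R$, and
$$\mathbb P(H_m>h)=\sum_L\int_{(L,s)\in\mathcal R}\langle\rho\,1_{\{\tau=L\}}\rangle f_L(s)\,ds+O(N^{-2}G_m(h)).\tag{23}$$

**Replacing the density.** The set $\{\tau=L\}$ depends only on the $r_k$. To prove (3) we replace $\rho$ in (23) by $1+Q_L$. To prove (4) we replace it by $e^{v_*}$.

Where $D\le\delta_1$, equations (8), (9) and (22) bound the respective errors by $C(1+X)^C\Delta^2$ and $C(1+X)^C\Delta/\sqrt\ell$.

Where $D>\delta_1$, we must have $h>\log N$, and so $D\le C\Delta\ell/L$. This forces $L\le\ell/2$, whence $X\ge\ell/6$ and $L\sqrt D\le C\sqrt\delta\,X$. By (7), $\rho\le Ce^{\varepsilon_0X/2}$ for small $\delta$. Both replacements are $O((1+X)^4)$ in mean absolute value. Moreover, (22) and $X\ge\ell/6$ give on these pairs
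$$1\le C(1+X)^8\min\{\Delta^2,\Delta/\sqrt\ell\}.$$

In every case, then, the two errors are at most $Ce^{\varepsilon_0X}\Delta^2$ and $Ce^{\varepsilon_0X}\Delta/\sqrt\ell$. By Lemma 3 they integrate to $O(\Delta^2G_m(h))$ and $O(\Delta G_m(h)/\sqrt\ell)$.

**Removing the truncation.** A pair with $L\le m$ and $s>t_L$ that lies outside $\mathcal R$ has either $L\ge L_0/2\ge2\ell$ or $s-t_L\ge L_0/2$. In both cases $X\ge L_0/12$. By Lemma 3, extending the main terms to these pairs costs $O(N^{-2}G_m(h))$ when $K$ is large. The extended main terms are $\mathbb E[(1+Q_\tau)1_{\{\tau\le m\}}]$ and $e^{v_*}G_m(h)$. This proves (3) and (4). ∎

### 5.3 Range of the Asymptotic Calibration: Proof of the Corollary

The condition on $h_n$ is equivalent to $\sup_{h\le h_n}\Delta\to0$. Its sufficiency follows from (4).

Suppose it fails. Pass to a subsequence on which the supremum stays away from zero and $m_n$ is either a finite constant or tends to infinity. For any sufficiently small $\eta>0$, continuity gives thresholds $h\le h_n$ with $\Delta=\eta$. These thresholds tend to infinity.

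If $m_n\to\infty$, then $\ell\to\infty$. By (4), the ratio has lower limit at least $e^{\eta/32}$.

If $m_n=m\ge2$ is fixed, (1) gives $G_m(h)\sim\mathbb P(\tau=m)\sim\mathbb P(\chi_{2m}^2>t_m)$. Given $\tau\le m$, the vector $(2r_k/h)_{k\le m}$ therefore converges to the uniform law on the simplex. Its moments converge too, because the overshoot is exponential. The cubic part of $A_m$ is positive inside the simplex, and $B_m$ has degree two. So (3) shows that the ratio has lower limit at least $1+\varepsilon_m\eta-C\eta^2$ for some $\varepsilon_m>0$. This exceeds 1 for small $\eta$. ∎

## 6 Behavior at Large H

We now prove Theorem 2. Put $u=(c-2)/2$, so that
$$Z_L^2-c(L-1)=c+2L(U_L-u).\tag{24}$$
A tight cluster of $j$ equally weighted photons contributes about $j(j-1)/n$ to $U_L$. Once this exceeds $u$, the statistic grows with $L$ until the harmonics resolve the cluster.

### 6.1 Large Samples

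**Upper bound.** Suppose $H_\infty>h\ge c$, and let $L_1=\lfloor h/c\rfloor$. Some $L$ has $Z_L^2>\max\{h,cL\}$. If $L<L_1$, monotonicity gives $Z_{L_1}^2>cL_1$. In either case, $U_L>u$ for some $L\ge L_1$. Summing Lemma 1(b) over these $L$ gives
$$\mathbb P(H_\infty>h)\le Ch\,(L_1/\sqrt N)^{-(1-o(1))\sqrt{uN}}.$$
Since $\log h=o(\sqrt N\log(h/\sqrt N))$, this is the claimed bound.

**Lower bound.** Fix $\eta>0$. Choose $\eta'\in(0,1/4)$ with $(u+2\eta)\cos2\pi\eta'>u+\eta$. Put $L=\lceil h/\eta\rceil$ and $j=\lceil\sqrt{(u+2\eta)n}\rceil$. Let $I$ be an arc of length $\eta'/L$, and let $n_I$ be the number of phases in it. By (24), the event
$$\mathcal E=\{U_L>u+\eta/2,\ n_I\le2j\}$$
implies $H_\infty>h$.

Condition on the event $\mathcal C$ that $\phi_1,\dots,\phi_j\in I$. For large $n$, the pairs within this cluster contribute at least $u+\eta$ to $U_L$. Since $\int d_L=0$ and $\int d_L^2=1/2L$, the other pairs contribute a variable with mean zero and variance $O(1/L)$. Also, $n_I-j$ has mean at most $n|I|=o(j)$. Thus $\mathbb P(\mathcal E\mid\mathcal C)\to1$.

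By exchangeability,
$$4^j\,\mathbb P(\mathcal E)\ge\mathbb E\Big[\binom{n_I}j1_{\mathcal E}\Big]=\binom nj|I|^j\,\mathbb P(\mathcal E\mid\mathcal C)\ge\frac12\Big(\frac{n\eta'}{jL}\Big)^j.$$
So $\log\mathbb P(H_\infty>h)\ge-(1+o(1))\sqrt{(u+2\eta)n}\,\log(h/\sqrt n)$. Letting $\eta\to0$ proves (a).

### 6.2 Fixed Sample Size

Here constants may depend on $n$. We have $q(q-1)\le un<q(q+1)$, and $q+1\le n$ because $n>c/2$. If $\|x\|$ is the distance from $x$ to the nearest integer, then
$$|d_L(x)|\le\min\Big\{1,\frac1{2L\|x\|}\Big\}.$$

**Upper bound.** Let $h\ge2c$. Join two photons when their phases are within $2n/h$ of each other. For every $L$, the unjoined pairs contribute at most $h/2$ to $2LU_L$.

Suppose this graph contains no forest with $q$ edges. Its component sizes $n_i$ then satisfy $\sum(n_i-1)\le q-1$, so $\sum n_i(n_i-1)\le q(q-1)\le un$. The joined pairs thus contribute at most $u$ to $U_L$, and (24) gives $H_\infty\le c+h/2\le h$.

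Each of the finitely many forests with $q$ edges is present with probability at most $(4n/h)^q$. Hence $\mathbb P(H_\infty>h)\le Ch^{-q}$.

**Lower bound.** Fix $\eta\in(0,1/4)$ with $q(q+1)\cos(2\pi\eta)>(u+\eta)n$, and let $L=\lceil h/\eta\rceil$. Require that $\phi_2,\dots,\phi_{q+1}$ lie within $\eta/2L$ of $\phi_1$. Require also that $\phi_1,\phi_{q+2},\dots,\phi_n$ be mutually separated by at least $1/2n$. This event has probability at least $\varepsilon h^{-q}$. On it, for large $h$,
$$2L(U_L-u)\ge2\eta L-C\ge2h-C>h.$$
By (24), this proves (b). ∎

## 7 Summary

We extended Kerr's asymptotic distribution to a finite-sample expansion with relative error bounds, valid for arbitrary weights and any number of harmonics (Theorem 1). The leading correction in the tail comes from triples of harmonics $k$, $l$ and $k+l$. It is positive, so the asymptotic formula overstates the significance where it first ceases to be accurate. For equal weights we found the exact range in which the correction is negligible. We also showed that the far tail of $H_\infty$ is a power law, and determined its index (Theorem 2).

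Two matters remain open. We have not evaluated the constants in the error terms, so Theorem 1 does not by itself certify a significance at a given small sample size. Also, for equal weights and $h=x\sqrt n$ with $x$ fixed beyond the range of (5), our results give only that $-\log\mathbb P(H_\infty>h)$ has order $\sqrt n$.
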